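# Gadgets for Linear Equations mod p: Cost Three and a Logarithmic Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well weighted linear equations mod $p$ in at most two variables, with any number of auxiliary variables, can simulate the equation $x_1+x_2+x_3=0$ for large primes $p$. Andersson, Engebretsen and Håstad gave an $\alpha$-gadget with $\alpha=(p-1)(p+3)$. We show that the optimal $\alpha$ is $3+\Theta(p^{-1/2})$. If the loss on a wrong input is measured against the total weight of the gadget, the largest achievable loss is $\Theta(1/\log p)$, whereas general permutation constraints achieve a constant. The logarithm is a general phenomenon. Every property of strings over $\mathbf Z_p$ has a two-query linear test, with an auxiliary proof and imperfect completeness, whose acceptance probability drops by $\Omega(\delta/\log p)$ at relative distance $\delta$. If the property supports a pairwise independent uniform distribution, no such test has a drop of more than $O(1/\log p)$ on any input.

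## 1 Introduction

A gadget replaces one constraint by a weighted collection of constraints of another type, possibly with auxiliary variables. Trevisan, Sorkin, Sudan and Williamson [15] showed how to find optimal gadgets by linear programming, but the programs are far too large to solve once the domain grows.

Andersson, Engebretsen and Håstad [1] met this difficulty when they reduced Max E3-Lin mod $p$ to Max E2-Lin mod $p$. They built a gadget by hand from $3p(p-1)$ equations. A correct input satisfies $(p-1)(p+3)$ of them, and a wrong input satisfies one fewer. The resulting hardness bound tends to 1 as $p$ grows, so for large $p$ they started instead from equations mod 2.

In this paper we ask whether this deterioration is necessary. The answer depends on what the loss on a wrong input is compared with.

Compared with the *satisfied* weight, there is no deterioration. This comparison defines the usual parameter $\alpha$ of a gadget, which we call its cost. We prove that the optimal cost $\alpha_p$ satisfies

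$$3+\frac{2\sqrt3-o(1)}{\sqrt p}\;\le\;\alpha_p\;\le\;3+\frac{8/\sqrt3+o(1)}{\sqrt p}$$

as $p\to\infty$ through the primes. The upper bound comes from the hexagonal tiling of the plane. Over fields of square order $q$ our bounds meet, and the optimal cost is $3+(3+o(1))/\sqrt q$.

Compared with the *total* weight, the loss must tend to zero. This ratio, which we call the gap, is the difference between completeness and soundness when the gadget is viewed as a two-query test. The gadget of [1] has gap $1/(3p(p-1))$. We prove that, for large primes, the optimal gap $\gamma_p$ satisfies

$$\frac{0.244}{\ln p}\;\le\;\gamma_p\;\le\;\frac{0.372}{\ln p}.$$

Both bounds on the gap extend beyond one equation. For large $p$, every constraint on $k$ variables has a gadget with gap $\Omega(1/(k\log p))$. In the other direction, suppose that a system of equations of total weight 1 is tested on uniform, pairwise independent inputs. We show that all inputs can be changed at once, to any values, at an expected loss of $O(1/\log p)$. The bound depends neither on the number of inputs nor on the number of auxiliary variables.

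This last phenomenon is caused by linearity. With arbitrary permutation constraints, $x_1+x_2+x_3=0$ has a gadget of constant gap. Linear and general unique games are equivalent as far as the Unique Games Conjecture is concerned [9], but as targets of gadgets they differ by a factor of order at least $\log p$.

## 2 Preliminaries

Throughout, $p$ is a prime. In Lemmas 1 and 2 and in Sec. 5.1 we work over an arbitrary field $\mathbf F$ with $q$ elements.

**Definition 1.** A *system* is a finite collection of linear equations with positive weights, each containing at most two variables. The variables are the *terminals* $x_1,\dots,x_k$ and any number of *auxiliary variables*. For $\xi\in\mathbf F^k$, the *value* $g(\xi)$ is the largest weight that can be satisfied when the terminals are set to $\xi$.

**Definition 2.** Let $P$ be a nonempty proper subset of $\mathbf F^k$. A system of total weight $W$ is a *gadget* for $P$ if there are numbers $c>s$ such that $g=c$ on $P$ and $g\le s$ outside $P$. Its *cost* is $c/(c-s)$ and its *gap* is $(c-s)/W$.

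After scaling, a gadget of cost $\alpha$ is an $\alpha$-gadget in the sense of [15]. We write

$$P_3=\{\xi\in\mathbf F^3:\xi_1+\xi_2+\xi_3=0\}$$

and call its elements *solutions*. For $\mathbf F=\mathbf Z_p$, we let $\alpha_p$ be the infimum of the cost and $\gamma_p$ the supremum of the gap over all gadgets for $P_3$. Our gadgets for $P_3$ have exactly two variables in each equation and constant value outside $P_3$, as required in [1]. Our negative results need neither property.

A *list* $ax+by\in A$ of weight $w$ consists of the $|A|$ equations $ax+by=t$ with $t\in A$, each of weight $w$. It contributes $w$ if the condition holds and 0 otherwise.

The symmetries of $P_3$ allow us to work with averages.

**Lemma 1.** *Suppose that a system with three terminals has average value $\bar c$ on $P_3$ and average value $\bar s$ outside $P_3$. Then some system of the same total weight has value exactly $\bar c$ on $P_3$ and exactly $\bar s$ outside.*

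*Proof.* For each $\lambda\ne0$ and $t\in P_3$, take a copy of the system with fresh auxiliary variables and with $x_i$ replaced by $\lambda x_i+t_i$. Divide all weights by the number of copies. The new value at $\xi$ is the average of $g(\lambda\xi+t)$. The point $\lambda\xi+t$ is uniform on $P_3$ if $\xi\in P_3$, and uniform on the complement otherwise. □

### 2.1 Earlier work

Optimal gadgets have mostly been studied over small domains. Håstad, Huang, Manokaran, O'Donnell and Wright [8] and Martinsson [11] construct gadgets into two-variable equations mod 2 and prove limits on them. Ni [12] does the same for gadgets from equations mod 3 to Max 3-Cut. Like those limits, our negative results are proved by exhibiting a distribution of cheating assignments. We know of no earlier determination of the optimal cost or gap for growing $p$.

Kol and Raz [10] studied locally testable codes whose tests are two-variable linear equations. They showed that such a code is small if it has large distance and a test with completeness $1-\varepsilon$ and soundness $1-3\varepsilon$. Our setting allows an auxiliary proof and any completeness, and we bound the additive gap.

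Stronger inapproximability results than those of [1] have been obtained by other routes. Feige and Reichman [4] proved hardness within $p^{\Omega(1)}$ by embedding general two-variable constraints in linear equations, an idea that we use in Sec. 3.3. The reduction of Khot, Kindler, Mossel and O'Donnell [9], with the recent proof of the Unique Games Conjecture [13], gives hardness within $\Omega(p/\log p)$. We do not improve these results. Combined with Håstad's theorem [7], a gadget for $P_3$ of cost $\alpha$ gives the factor $\alpha/(\alpha-1+1/p)$. Our bounds therefore show that the best factor obtainable in this way tends to $3/2$.

Three further ideas are borrowed. Testing a sum after multiplying by a random scalar and rounding is the almost linear hashing used for 3SUM [2]. Cutting at a random radius is standard in multicut algorithms [5]. Our bound on the number of popular affine functions is the usual Johnson argument.

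### 2.2 Our construction

A solution has $q^2$ possible values and an auxiliary variable has only $q$. We therefore let one auxiliary variable store a rough position of the solution, and let each terminal check that it is consistent with this position.

**Definition 3.** A *box cover* consists of a vector $d\in P_3$ with no zero coordinate and sets $A_1,A_2,A_3\subseteq\mathbf F$ such that the $q$ boxes

$$yd+A_1\times A_2\times A_3,\qquad y\in\mathbf F,$$

cover $P_3$. Its *excess* is

$$\theta=\frac{q|A_1||A_2||A_3|-q^2}{q^3-q^2}.$$

At most a fraction $\theta$ of the points outside $P_3$ lie in a box.

**Lemma 2.** *A box cover with excess $\theta<1$ gives a gadget for $P_3$ of cost at most $3/(1-\theta)$.*

*Proof.* Take one auxiliary variable $y$ and the three lists

$$x_i-d_iy\in A_i,\qquad i=1,2,3,\tag{1}$$

each of weight 1. The value is 3 on the union of the boxes and at most 2 elsewhere. Hence $\bar c=3$ and $\bar s\le2+\theta$, and Lemma 1 applies. □

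For example, let $p=7$, $d=(1,2,4)$ and $A_i=\{-1,0,1\}$. The box at $y=0$ contains seven solutions. On them $\xi_2-2\xi_1$ takes all seven values, so the boxes cover $P_3$. The excess is $10/21$, which gives cost at most $63/11<5.8$. The gadget of [1] has cost 60.

## 3 Our gadgets

We first construct box covers with small excess. We then shorten their lists to obtain a large gap, and finally we treat arbitrary constraints. Intervals in this section are intervals of integers, read mod $p$.

### 3.1 Small cost

**Lemma 3.** *Let $p\ge5$ and $m=\lceil\sqrt p\,\rceil$. Then $d=(1,m,-m-1)$, $A_1=A_2=[0,m-1]$ and $A_3=[-2m+2,0]$ form a box cover.*

*Proof.* Let $\xi\in P_3$. As $u$ and $v$ range over $[0,m-1]$, the integer $v-mu$ takes $m^2\ge p$ consecutive values. We can thus choose $u$ and $v$ with $v-mu=\xi_2-m\xi_1$ in $\mathbf Z_p$. For $y=\xi_1-u$ we get $\xi-yd=(u,v,-u-v)$. □

This cover has excess $(2+o(1))/\sqrt p$, so it already gives cost $3+O(p^{-1/2})$. Hexagons give a better constant. We use the equidistribution of Hecke points [6]: as $p\to\infty$, the sublattices of index $p$ in $\mathbf Z^2$, scaled to determinant 1, become equidistributed in the space of all planar lattices of determinant 1. In particular, every such lattice is a limit of them, with one sublattice chosen for each prime.

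**Theorem 4.** *As $p\to\infty$, we have $\alpha_p\le3+(8/\sqrt3+o(1))/\sqrt p$. Over a field of square order $q$, the constraint $P_3$ has a gadget of cost at most $3+3/\sqrt q$.*

*Proof.* The hexagon

$$H=\{(u,v)\in\mathbf R^2:|u|,|v|,|u+v|\le1\}$$

tiles the plane under the lattice $\Lambda$ generated by $(2,-1)$ and $(-1,2)$, which has determinant 3. Choose sublattices $\Lambda_p\subset\mathbf Z^2$ of index $p$ with $\sqrt{3/p}\,\Lambda_p\to\Lambda$. Then

$$\Lambda_p+rH=\mathbf R^2\qquad\text{for some }r=(1+o(1))\sqrt{p/3}.$$

Modulo $p$, the lattice $\Lambda_p$ is a line, spanned by some $(d_1,d_2)$. Put $d_3=-d_1-d_2$. If some $d_i$ were zero, $\Lambda_p$ would contain $(0,1)$, $(1,0)$ or $(1,-1)$. This is impossible for large $p$, since its shortest nonzero vector has length $\Theta(\sqrt p)$.

Let each $A_i$ consist of the integers of absolute value at most $r$. We obtain a box cover with excess

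$$(1+o(1))\frac{(2r)^3}{p^2}=\frac{8+o(1)}{3\sqrt{3p}},$$

and Lemma 2 gives the first claim.

For the second claim, let $\mathbf K$ be the subfield of order $\sqrt q$ and let $\zeta\notin\mathbf K$. Take $d=(1,\zeta,-1-\zeta)$ and $A_i=\mathbf K$. Every element of $\mathbf F$ has the form $v-\zeta u$ with $u,v\in\mathbf K$, so the proof of Lemma 3 shows that this is a box cover. Its excess is $1/(\sqrt q+1)$. □

### 3.2 Large gap

The lists (1) contain about $\sqrt p$ equations each, so their total weight is large. We reduce it by checking one digit at a time.

**Definition 4.** Suppose that $A=D_1+\dots+D_n$. Let $z_0$ and $z_n$ be affine functions of one variable each. The *chain* for the condition $z_n-z_0\in A$ has new variables $z_1,\dots,z_{n-1}$ and consists of the lists $z_j-z_{j-1}\in D_j$ for $j=1,\dots,n$.

All $n$ lists of the chain can be satisfied if and only if $z_n-z_0\in A$.

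**Theorem 5.** *As $p\to\infty$, we have $\gamma_p\ge(\tfrac29\ln3-o(1))/\ln p$.*

*Proof.* Take the cover of Lemma 3, and let $n$ be the least integer with $3^n\ge2m-1$. Enlarge $A_1$, $A_2$ and $-A_3$ to $[0,3^n-1]$. The excess $\theta$ is still $O(p^{-1/2})$.

The interval $[0,3^n-1]$ is the sum of the $n$ sets $\{0,3^j,2\cdot3^j\}$ with $0\le j<n$. Replace each list in (1) by the corresponding chain, with unit weights. The total weight is $9n$. The value is $3n$ on the union of the boxes and at most $3n-1$ elsewhere. Lemma 1 gives gap at least $(1-\theta)/9n$, and $n=(\frac12+o(1))\ln p/\ln3$. □

### 3.3 General constraints

For an arbitrary constraint we use chains to extract bits from the terminals, and then test the bits. Below, $\operatorname{dist}$ denotes relative Hamming distance.

We need the existence of assignment testers [3, Theorem 5.1]. There are absolute constants $D\ge2$ and $0<\varepsilon\le1$ with the following property. For every nonempty $S\subseteq\{0,1\}^N$, there is a collection of two-variable constraints, on $N$ input bits and on further variables with values in $[0,D-1]$, such that:

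- every input $b\in S$ extends to an assignment satisfying all constraints;
- every extension of an input $b$ violates at least a fraction $\varepsilon\operatorname{dist}(b,S)$ of the constraints.

**Theorem 6.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for all primes $p>D^2$, all $k$, and all nonempty $P\subseteq\mathbf Z_p^k$. There are a system of total weight 1 and a number $c$ such that $g=c$ on $P$ and*

$$g(\xi)\le c-\varepsilon_0\frac{\operatorname{dist}(\xi,P)}{\ln p}\qquad\text{for all }\xi.$$

*In particular, every nonempty proper $P$ has a gadget with gap $\Omega(1/(k\log p))$.*

*Proof.* Put $m=(p+1)/2$. Let $h(z)=0$ for $z\in[0,m-1]$ and $h(z)=1$ for $z\in[m,p-1]$. Encode $\xi$ by the $N=kp^2$ bits

$$E(\xi)_{i,\lambda,\mu}=h(\lambda\xi_i+\mu),\qquad\lambda,\mu\in\mathbf Z_p.$$

If $\xi_i\ne\omega_i$, then $E(\xi)$ and $E(\omega)$ differ in a fraction $2m(p-m)/p^2\ge4/9$ of the positions of block $i$.

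Take an assignment tester for $S=E(P)$, with input bits $b_{i,\lambda,\mu}$, and give its constraints equal weights that sum to 1. Our system has three parts.

1. For each input bit, take a chain for
$$\lambda x_i+\mu-m\,b_{i,\lambda,\mu}\in[0,m-1].$$
Here we write $[0,m-1]$ as the sum of $n=\lceil\log_2m\rceil$ sets of size two, namely $\{0,2^j\}$ for $0\le j\le n-2$ and $\{0,m-2^{n-1}\}$. Each list has weight $1/N$.

2. For each tester constraint on variables $u,v$, and each pair $(a,a')$ that it accepts, take the equation $u+Dv=a+Da'$ with the weight of the constraint.

3. For each tester variable $v$, take the list saying that $v$ lies in its domain, which is $\{0,1\}$ or $[0,D-1]$. Its weight $M_v$ is the total weight of the equations in parts 1 and 2 that contain $v$.

Since $\sum_vM_v\le2D^2+2$, the total weight is $2n+O(1)$.

Moving a variable $v$ into its domain gains $M_v$ and loses at most $M_v$. We may therefore consider only assignments in which all tester variables lie in their domains. Because $p>D^2$, the equations of a tester constraint then contribute its weight if it is satisfied and nothing otherwise.

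The value is thus at most $n+1+\sum_vM_v$. For $\xi\in P$ this bound is attained with $b=E(\xi)$.

Now let $\xi$ be arbitrary, and let $\beta$ be the fraction of chains that contain an unsatisfied list. If a chain is satisfied, its bit agrees with $E(\xi)$ unless $\lambda\xi_i+\mu=0$. This exception occurs in a fraction $1/p\le1/3$ of each block. Hence

$$\operatorname{dist}(b,S)\ge\tfrac19\operatorname{dist}(\xi,P)-\beta.$$

The value falls short of the bound by at least $\beta+\varepsilon\operatorname{dist}(b,S)\ge\frac{\varepsilon}{9}\operatorname{dist}(\xi,P)$. Dividing all weights by the total weight completes the proof. □

## 4 Comparison to permutation constraints

A linear equation in exactly two variables has the form $y=\pi(x)$ for an affine permutation $\pi$. In this section only, we allow arbitrary permutations of $\mathbf Z_p$. Two permutations can agree on a large set, and this lets a gadget read a bit of a terminal without using a chain.

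**Theorem 7.** *With arbitrary permutation constraints, $P_3$ has a gadget with gap at least $1/162-O(1/p)$.*

*Proof.* Let $p\ge7$ and $T=[1,\lfloor(p-1)/3\rfloor]$, so that $T^3$ contains no solution. Let $\pi$ be a permutation whose fixed points are exactly the elements outside $T$. Take one auxiliary variable $y$ and the six constraints

$$y=x_i,\qquad y=\pi(x_i),\qquad i=1,2,3,$$

each of weight 1.

Every solution has a coordinate outside $T$, so $\bar c\ge2$.

Let $\xi$ be uniform outside $P_3$. Any two of its coordinates are uniform and independent. With probability at least $1-12/p$, the three sets $\{\xi_i,\pi(\xi_i)\}$ are therefore disjoint. In that case $g(\xi)=1$ if $\xi\in T^3$ and $g(\xi)=2$ otherwise. Since $g\le6$ always, we get $\bar s\le2-1/27+O(1/p)$.

The proof of Lemma 1 applies to permutation constraints as well, and the theorem follows. □

Two distinct affine maps agree in at most one point. We will see in Sec. 5.2 that this rules out a constant gap.

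## 5 Negative results

Fix a system. For each input $\omega$, fix an optimal assignment $F(\omega)$, and let $F_v(\omega)$ be the value that it gives to the variable $v$. In both subsections we modify these assignments to do well on wrong inputs.

### 5.1 The cost

We work over a field with $q$ elements. Put $\lambda=2\sqrt3$ if $q$ is prime and $\lambda=3$ otherwise, and let $\eta=q^{-1/4}$.

Let $\omega$ be a uniform solution, and let $\xi$ be uniform outside $P_3$. Write $\xi^{(i)}$ for the solution that agrees with $\xi$ outside coordinate $i$. Then $\xi^{(i)}$ is a uniform solution. Given $\xi^{(i)}$, the coordinate $\xi_i$ is uniform among the $q-1$ remaining values.

The *star* of an auxiliary variable $y$ is the set of equations that contain both $y$ and a terminal. We set the terminals to $\xi$ and consider two strategies.

- **Strategy 1.** Choose $i$ uniformly, and assign all auxiliary variables according to $F(\xi^{(i)})$.
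- **Strategy 2.** Give each auxiliary variable a value that maximizes the satisfied weight of its star.

**Lemma 8.** *Suppose that $F(\omega)$ satisfies weight $3h$ in the star of $y$ on average. Let $S_1$ and $S_2$ be the expected weights satisfied in this star by the two strategies. Then*

$$\tfrac34S_1+\tfrac14S_2\ge2h+\Bigl(\frac\lambda3-O(\eta)\Bigr)\frac h{\sqrt q},$$

*where the implied constant is absolute.*

*Proof.* We may assume that $h>0$ and that $q$ is large. Let $f_i(a,b)$ be the weight of the equations between $x_i$ and $y$ that hold when $x_i=a$ and $y=b$. Let $W_i$ be the total weight of the equations between $x_i$ and $y$. Each of them has exactly one solution $a$ for a given $b$, so

$$\sum_af_i(a,b)=W_i\qquad\text{for every }b.\tag{2}$$

Define

$$h_i(\omega)=f_i(\omega_i,F_y(\omega)),\qquad U_i(\xi)=\sum_{j\ne i}h_j(\xi^{(i)}).$$

The function $U_i$ is defined on all of $\mathbf F^3$ and does not depend on $\xi_i$. The three means $\mathrm E\,U_i$ average to $2h$.

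When Strategy 1 chooses $i$, it satisfies weight $U_i(\xi)+f_i(\xi_i,F_y(\xi^{(i)}))$ in the star. Using (2), we get

$$S_1=2h+\frac{W_1+W_2+W_3-3h}{3(q-1)}\ge2h.\tag{3}$$

Strategy 2 does at least as well as the best choice of $i$. Hence $S_2\ge S_1$, and also $S_2\ge2h+\delta$, where

$$\delta=\mathrm E\Bigl[\max_iU_i(\xi)-\tfrac13\sum_iU_i(\xi)\Bigr].$$

If $\delta\ge8h/\sqrt q$, then $\frac34S_1+\frac14S_2\ge2h+2h/\sqrt q$, and we are done because $\lambda/3<2$.

Suppose that $\delta<8h/\sqrt q$. We show that the $h_i$ are then nearly constant. Outside $P_3$, the mean of $|U_i-U_j|$ is at most $3\delta$. On $P_3$ we have $U_i-U_j=h_j-h_i$, so the mean of $|U_i-U_j|$ there is at most $3h$. For a uniform point of $\mathbf F^3$, therefore,

$$\mathrm E|U_i-U_j|\le3\delta+3h/q=O(h/\sqrt q).$$

Lemma 14 in the appendix gives $\mathrm E|U_i-2h|=O(h/\sqrt q)$. Since $U_i$ depends on only two coordinates, the same bound holds for a uniform solution. On $P_3$ we have $2h_1=U_2+U_3-U_1$, and similarly for $h_2$ and $h_3$. Thus

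$$\mathrm E|h_i(\omega)-h|=O(h/\sqrt q).$$

Call a solution *good* if $h_i(\omega)\ge(1-\eta)h$ for all $i$. By Markov's inequality, at least $(1-O(\eta))q^2$ solutions are good. Some value $b$ is therefore equal to $F_y(\omega)$ for at least $(1-O(\eta))q$ good solutions. All of these lie in $A_1\times A_2\times A_3$, where

$$A_i=\{a:f_i(a,b)\ge(1-\eta)h\}.$$

By Lemma 15 in the appendix, $|A_1|+|A_2|+|A_3|\ge(\lambda-O(\eta))\sqrt q$. By (2), it follows that

$$W_1+W_2+W_3\ge(\lambda-O(\eta))h\sqrt q.$$

Substituting this in (3) and using $S_2\ge S_1$ proves the lemma. □

**Theorem 9.** *Every gadget for $P_3$ over a field with $q$ elements has cost at least*

$$3+\frac{\lambda-O(q^{-1/4})}{\sqrt q},$$

*where $\lambda=2\sqrt3$ for prime $q$ and $\lambda=3$ in general.*

*Proof.* Use Strategy 1 with probability $3/4$ and Strategy 2 with probability $1/4$. We compare the expected satisfied weight with that of $F(\omega)$, separately for three kinds of equations.

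- Equations without auxiliary variables keep all their expected weight, because any two coordinates of $\xi$ have the same distribution as those of $\omega$.
- Equations that contain only auxiliary variables keep all their expected weight under Strategy 1, and hence at least $3/4$ of it overall.
- Each star keeps at least a fraction $\frac23+(\frac\lambda9-O(\eta))/\sqrt q$, by Lemma 8.

For large $q$ the last fraction is the smallest of the three, so it is a lower bound on $s/c$. Solving for $c/(c-s)$ gives the theorem. □

Together, Theorems 4 and 9 give the bounds on the cost stated in the introduction.

### 5.2 The gap

In a chain, each variable equals one of several affine functions of a terminal, and the number of candidate functions grows by a constant factor in each step. We show that every system has a similar layered structure, and we cut it at a random layer.

**Definition 5.** A *form* of the terminal $x_i$ is a function $ax_i+b$ with $a\ne0$. A random point $\omega\in\mathbf Z_p^k$ is *$\rho$-spread* if any two distinct functions, each of which is a form or a constant, agree at $\omega$ with probability at most $\rho$.

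A point with uniform, pairwise independent coordinates is $1/p$-spread.

For the rest of this subsection, fix a system of total weight 1 and a $\rho$-spread point $\omega$, where $\rho$ is sufficiently small. Put

$$\ell=\ln(1/\rho),\qquad\tau_1=\ell\sqrt\rho,\qquad\tau_0=2\tau_1,\qquad\kappa=\max_{t\ge1}\frac{\ln t}{1+t}=0.2784\ldots$$

The *popularity* of a form $\varphi$ at a variable $v$ is

$$\mu_v(\varphi)=\Pr[F_v(\omega)=\varphi(\omega)].$$

Let $\mathcal L_v$ be the set of all forms, of all terminals, whose popularity at $v$ is at least $\tau_1$.

**Lemma 10.** *For every variable $v$, we have $|\mathcal L_v|\le2/\tau_1$ and $\sum_{\varphi\in\mathcal L_v}\mu_v(\varphi)\le1+2/\ell^2$.*

*Proof.* For distinct forms $\varphi$ and $\varphi'$, the events $F_v(\omega)=\varphi(\omega)$ and $F_v(\omega)=\varphi'(\omega)$ occur together with probability at most $\rho$. By inclusion and exclusion, the popularities of any $m$ distinct forms sum to at most $1+m^2\rho/2$.

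If $\mathcal L_v$ contained $m=\lceil2/\tau_1\rceil\le3/\tau_1$ forms, we would get $2\le1+9/(2\ell^2)$. This is false for small $\rho$, which proves the first claim. The second follows by taking $m=|\mathcal L_v|$. □

Choose a threshold $\tau$, independent of $\omega$, with $\ln\tau$ uniform in $[\ln\tau_0,0]$.

**Definition 6.** A form $\varphi$ is *active* at $v$ if $F_v(\omega)=\varphi(\omega)$ and $\mu_v(\varphi)\ge\tau$. An equation that is satisfied by $F(\omega)$ is *charged to $i$* in the following two cases.

- It is a two-variable equation $v=\pi(u)$, and there is a form $\varphi$ of $x_i$ such that exactly one of the statements "$\varphi$ is active at $u$" and "$\pi\circ\varphi$ is active at $v$" holds.
- It is a one-variable equation $u=a$, and some form of $x_i$ is active at $u$.

Let $L_i(\omega)$ be the weight of the equations charged to $i$, averaged over $\tau$.

**Lemma 11.** *For every $\omega$ in the support and every $\xi\in\mathbf Z_p^k$,*

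$$g(\xi)\ge g(\omega)-\sum_{i:\,\xi_i\ne\omega_i}L_i(\omega).$$

*Proof.* Fix $\tau$. Call a form *moved* if it is a form of a terminal $x_i$ with $\xi_i\ne\omega_i$. If exactly one moved form $\varphi$ is active at $v$, give $v$ the value $\varphi(\xi)$. Otherwise let $v$ keep the value $F_v(\omega)$.

At the terminal $x_j$, the form $x_j$ has popularity 1, and every other form has popularity at most $\rho<\tau$. The new assignment therefore sets the terminals to $\xi$.

Consider an equation that is satisfied by $F(\omega)$ and is not charged to any $i$ with $\xi_i\ne\omega_i$. If it has one variable, that variable keeps its value. If it is $v=\pi(u)$, then $\varphi\mapsto\pi\circ\varphi$ is a bijection from the moved forms active at $u$ to the moved forms active at $v$. Either both variables keep their values, or they receive $\varphi(\xi)$ and $\pi(\varphi(\xi))$ for the same $\varphi$. In all cases the equation remains satisfied.

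Averaging over $\tau$ completes the proof. □

**Lemma 12.** *As $\rho\to0$,*

$$\sum_{i=1}^k\mathrm E\,L_i(\omega)\le\frac{4\kappa+o(1)}{\ln(1/\rho)},$$

*uniformly in $p$, in $k$, and in the system.*

*Proof.* The total weight is 1, so it suffices to prove this bound for the expected number of terminals to which one fixed equation is charged.

Consider first an equation $u=a$. A charge requires $\varphi(\omega)=a$ for some $\varphi\in\mathcal L_u$. By Lemma 10, the expected number of charges is at most $2\rho/\tau_1=2\sqrt\rho/\ell$.

Consider next an equation $v=\pi(u)$ and a form $\varphi$. Let $a$ be the larger and $b$ the smaller of the numbers $\mu_u(\varphi)$ and $\mu_v(\pi\circ\varphi)$. When the equation is satisfied, the conditions $F_u(\omega)=\varphi(\omega)$ and $F_v(\omega)=\pi(\varphi(\omega))$ are equivalent. Thus $\varphi$ can cause a charge only if both conditions hold, which has probability at most $b$, and if in addition $b<\tau\le a$.

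If $a<\tau_0$, this never happens. Otherwise it happens with probability at most

$$\frac{b\ln\bigl(a/\max(b,\tau_0)\bigr)}{\ln(1/\tau_0)}.\tag{4}$$

We bound the numerator of (4) in two cases. If $b\ge\tau_1$, it is at most

$$b\ln(a/b)\le\kappa(a+b).$$

If $b<\tau_1$, it is at most

$$\tfrac12\tau_0\ln(a/\tau_0)\le\frac a{2e}\le\kappa a.$$

In both cases it is at most $\kappa$ times the sum of those of $a$ and $b$ that are at least $\tau_1$. We now sum over all forms $\varphi$, and apply Lemma 10 at $u$ and at $v$. The expected number of charges is at most

$$\frac{2\kappa(1+2/\ell^2)}{\ln(1/\tau_0)}=\frac{2\kappa(1+2/\ell^2)}{\ell/2-\ln(2\ell)}=\frac{4\kappa+o(1)}{\ell}.\qquad\square$$

We can now combine these lemmas with the constructions of Sec. 3.

**Theorem 13.** *The following statements hold as $p\to\infty$ through the primes, uniformly in $k$.*

(a) *Let $P\subseteq\mathbf Z_p^k$ contain the support of a distribution with uniform, pairwise independent coordinates. If a system of total weight 1 has value at least $c$ on $P$, then it has value at least $c-(4\kappa+o(1))/\ln p$ on every input.*

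(b) *For $k\ge3$, the optimal gap for $x_1+\dots+x_k=0$ is $\Theta(1/(k\log p))$. For $k=3$,*

$$\tfrac29\ln3-o(1)\le\gamma_p\ln p\le\tfrac43\kappa+o(1).$$

(c) *The optimal gap is $\Theta(1/\log p)$ for the constraint $x_1\ne x_2$, and also for the permutation constraint $x_2=x_1^{p-2}$.*

*Proof.* For (a), fix an input $\xi$, take expectations in Lemma 11, and apply Lemma 12 with $\rho=1/p$.

For (b), a uniform solution $\omega$ of the equation is $1/p$-spread. By Lemma 12, some $i$ satisfies

$$\mathrm E\,L_i(\omega)\le\frac{4\kappa+o(1)}{k\ln p}.$$

Adding 1 to $\omega_i$ violates the equation, so by Lemma 11 this quantity bounds the gap. The lower bounds on the gap are Theorems 5 and 6.

For (c), a uniform pair of distinct elements is $1/(p-1)$-spread. The pair $(a,a^{-1})$, with $a$ uniform and nonzero, is $2/(p-1)$-spread, because the agreement of two distinct forms, or of a form and a constant, is a nontrivial polynomial equation of degree at most two in $a$. Lemmas 11 and 12 give the upper bounds, and Theorem 6 gives the lower bounds. □

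Part (a) applies to every linear code of dual distance at least three, for instance to Reed–Solomon codes of dimension at least two. For words at constant distance from such a code, it shows that the dependence on $p$ in Theorem 6 is optimal.

## 6 Conclusions

For large primes, the equation $x_1+x_2+x_3=0$ can be simulated by two-variable equations at cost $3+\Theta(p^{-1/2})$, or with gap $\Theta(1/\log p)$, and both are best possible. The logarithm also governs every constraint of fixed arity that supports a pairwise independent uniform distribution and is not identically true. For the three-variable equation it disappears when arbitrary permutations are allowed.

Two constants remain undetermined. For primes, $(\alpha_p-3)\sqrt p$ lies asymptotically between $2\sqrt3\approx3.46$ and $8/\sqrt3\approx4.62$. Both exceed the value 3 attained over fields of square order, and it would be interesting to know whether the hexagonal gadget is asymptotically optimal. Our two bounds on $\gamma_p\ln p$ differ by a factor of about $1.52$, and we do not know whether a more intricate system can beat the chains of Theorem 5 by a constant factor.

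## References

[1] G. Andersson, L. Engebretsen, and J. Håstad. A new way of using semidefinite programming with applications to linear equations mod p. *Journal of Algorithms*, 39(2):162–204, 2001.

[2] I. Baran, E. D. Demaine, and M. Pătraşcu. Subquadratic algorithms for 3SUM. *Algorithmica*, 50(4):584–596, 2008.

[3] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), Article 12, 2007.

[4] U. Feige and D. Reichman. On systems of linear equations with two variables per equation. In *Proceedings of APPROX*, 2004.

[5] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25(2):235–251, 1996.

[6] D. Goldstein and A. Mayer. On the equidistribution of Hecke points. *Forum Mathematicum*, 15(2):165–189, 2003.

[7] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

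[8] J. Håstad, S. Huang, R. Manokaran, R. O'Donnell, and J. Wright. Improved NP-inapproximability for 2-variable linear equations. *Theory of Computing*, 13, 2017.

[9] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1):319–357, 2007.

[10] G. Kol and R. Raz. Bounds on 2-query locally testable codes with affine tests. *Information Processing Letters*, 116, 2016.

[11] B. Martinsson. On the NP-hardness approximation curve for Max-2Lin(2). arXiv:2408.04832, 2024.

[12] Z. Ni. Improved NP-hardness of approximation for Max-3-Cut and for Max-k-Cut with small k. arXiv:2611.01402, 2026.

[13] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[14] J. M. Pollard. A generalisation of the theorem of Cauchy and Davenport. *Journal of the London Mathematical Society (2)*, 8:460–462, 1974.

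[15] L. Trevisan, G. B. Sorkin, M. Sudan, and D. P. Williamson. Gadgets, approximation, and linear programming. *SIAM Journal on Computing*, 29(6):2074–2097, 2000.

## A Two elementary lemmas

**Lemma 14.** *Let $U_1,U_2,U_3$ be integrable functions of independent random variables $\xi_1,\xi_2,\xi_3$, where $U_i$ does not depend on $\xi_i$. Suppose that $\mathrm E|U_i-U_j|\le\varepsilon$ for all $i,j$. Then $\mathrm E|U_i-M|\le5\varepsilon$, where $M$ is the average of the three means $\mathrm E\,U_j$.*

*Proof.* Let $j\ne i$. Resampling $\xi_j$ does not change $U_j$, so it changes $U_i$ by at most $2\varepsilon$ in mean absolute value. Resampling both arguments of $U_i$, one after the other, produces an independent copy $U_i'$ with $\mathrm E|U_i-U_i'|\le4\varepsilon$. By Jensen's inequality, $\mathrm E|U_i-\mathrm E\,U_i|\le4\varepsilon$. Finally, $|\mathrm E\,U_i-M|\le\varepsilon$. □

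**Lemma 15.** *Suppose that $A_1\times A_2\times A_3\subseteq\mathbf F^3$ contains $N$ solutions, and put $\sigma=|A_1|+|A_2|+|A_3|$. Then $N\le\sigma^2/9$. If $\mathbf F=\mathbf Z_p$ and $\sigma\le p$, then $N\le\sigma^2/12+1/4$.*

*Proof.* By symmetry we may assume that $A_1,A_2,A_3$ have sizes $a\le b\le c$. Two coordinates determine a solution, so

$$N\le ab\le(abc)^{2/3}\le\sigma^2/9.$$

Now let $\mathbf F=\mathbf Z_p$ and $\sigma\le p$. If $a+b\le c$, then $N\le ab\le\sigma^2/16$. Otherwise put $t=\lceil(a+b-c)/2\rceil$, so that $1\le t\le a$. Let $r(z)$ be the number of ways of writing $z$ as an element of $A_1$ plus an element of $A_2$. Pollard's theorem [14] states that, for $1\le t\le\min(a,b)$,

$$\sum_z\min(t,r(z))\ge t\min(p,\,a+b-t).$$

Since $\sum_zr(z)=ab$ and $a+b-t\le p$, it follows that

$$N\le tc+\sum_z\max(0,r(z)-t)\le ab-t(a+b-c-t).$$

By the choice of $t$, the right-hand side is at most

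$$ab-\frac{(a+b-c)^2-1}4=\frac{\sigma^2-2(a^2+b^2+c^2)+1}4\le\frac{\sigma^2}{12}+\frac14.\qquad\square$$
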